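\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Ball}{\mathcal{B}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Strong Depth Separation for\\ Gradient-Trained ReLU DNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether gradient descent on a deep ReLU network can learn a target on which shallow networks make no progress. For standard Gaussian inputs in $\R^d$ labeled by $\sign\sin|x|^2$, we prove that plain gradient descent on all layers of a fully connected network of polynomial size (He scaling with small random biases) reaches hinge loss $\varepsilon$ in polynomially many steps. In contrast, every ReLU network with one hidden layer, at most $e^{d/30}$ neurons, and arbitrary weights has hinge loss at least $1-O(e^{-d/10})$. This unconditionally refutes, for one hidden layer and the hinge loss, the conjecture that deeper is better only when shallow is good. We also show that polynomial depth is necessary and sufficient for the neural tangent kernel to fit this target with polynomial norm.
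\end{abstract}

\section{Introduction}

Deep Neural Networks (DNNs) with Rectified Linear Unit (ReLU) activations can represent functions that networks with one hidden layer approximate only at exponential width \cite{eldan,daniely}. This remains true under Gaussian inputs, where a rapidly oscillating sine of $|x|^2$ is such a function \cite{bortolotto}. These theorems do not say whether training finds the deep representation.

Malach and Shalev-Shwartz conjectured that gradient methods on deep networks fail whenever shallow networks cannot approximate the distribution \cite{mss}. Malach, Yehudai, Shalev-Shwartz, and Shamir formalized this through weak approximation in the hinge loss \cite{myss}. They proved a version for differentiable activations and fixed input dimension, with approximating networks that have two hidden layers and width exponential in the dimension. The question concerns ordinary random initializations, since specially designed networks let stochastic gradient descent emulate general learning algorithms \cite{abbe}.

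Several separations with training guarantees are known. Safran and Lee learn ball indicators with a frozen sigmoidal layer \cite{safranlee}. Ren, Zhou, and Ge learn a radial function with a special mean-field architecture \cite{ren}. Nichani, Damian, and Lee learn functions of a quadratic form by layerwise training \cite{nichani}. Each of these adapts the network or the algorithm, and each rules out only accurate shallow approximation, which is consistent with the conjecture. For ordinary wide ReLU networks the evidence has pointed against a separation: on the sphere, their kernels have the same eigenvalue decay at every depth \cite{bietti}.

The aim of this paper is to give a counterexample with an ordinary network and an ordinary algorithm. We start from the method that Kogan, Jananthan, and Kepner use to count breakpoints of one-dimensional DNNs \cite{kogan}. They expand the correlation recursion of a network with random biases at small angles, where the ReLU has no effect to second order. We keep the third-order term and let the depth grow. Without biases, that term drives all correlations to one \cite{hayou}. With biases, every layer also creates a little angle between inputs of different lengths. The two effects balance, so that a very deep network in any dimension acts as a one-dimensional model in the radius.

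\S\ref{sec:background} fixes notation and the probabilistic model. \S\ref{sec:weak} recalls weak approximation. \S\ref{sec:results} states the separation, which is proved in \S\ref{sec:proof}.

\section{Background}\label{sec:background}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $h(t):=\max(t,0)$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and the constants in $O(\cdot)$ are absolute. For a distribution of $(x,y)\in\R^d\times\{\pm1\}$, the hinge loss of $f$ is $\Loss(f):=\E\,h(1-yf(x))$. It is an upper bound on the classification error.

\begin{definition}
A \emph{DNN} of depth $L$ and width $n$ has layer widths $(d,n,\dots,n,1)$ with $L$ hidden layers. It is given by $x^{(0)}:=x$,
\[
s^{(\ell)}:=W_\ell x^{(\ell-1)}+b_\ell,\qquad x^{(\ell)}:=h(s^{(\ell)}),
\]
and $\Phi_\theta(x):=s^{(L+1)}$, where $\theta$ lists all weights and biases. In the \emph{random initialization} $\theta_0$, these are independent centered Gaussians. The variance is $2/d$ in $W_1$, $2/n$ in the other matrices \cite{he}, and $\sigma^2>0$ in the biases.
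\end{definition}

\begin{definition}
\emph{Gradient descent} with step $\eta$ is the iteration $\theta_{t+1}:=\theta_t-\eta\nabla_t$. Here $\nabla_t$ is the gradient of $h(1-y\Phi_\theta(x))$ at $\theta_t$, averaged either over a fresh independent batch of any fixed size or over the whole distribution. Gradients are computed by backpropagation with $h'(0):=0$. The \emph{output after $T$ steps} is $\widehat\Phi:=\Phi_{\theta_t}$ for $t$ uniform in $\{0,\dots,T-1\}$.
\end{definition}

We next recall the infinite-width kernels \cite{cho,lee,jacot}. Put
\[
v:=2|x|^2/d,\qquad V_\ell:=v+\ell\sigma^2,\qquad V:=V_L .
\]
Primes mark the same quantities for a second input $x'$. For $\vartheta\in[0,\pi]$, let
\[
J(\cos\vartheta):=\tfrac1\pi\big(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big).
\]
Then $J(\rho)=2\E[h(X)h(X')]$ for standard Gaussians with correlation $\rho$, and $J'(\cos\vartheta)=1-\vartheta/\pi$. Starting from $K_0:=2x\cdot x'/d$, define
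\begin{equation}\label{eq:kernel}
\rho_\ell:=\frac{K_{\ell-1}+\sigma^2}{\sqrt{V_\ell V'_\ell}},\qquad
K_\ell:=\sqrt{V_\ell V'_\ell}\,J(\rho_\ell).
\end{equation}
The \emph{neural tangent kernel} with layerwise learning rates $\lambda_\ell,\lambda'_\ell\in[0,1]$ is
\[
\Theta_L:=\sum_{\ell=1}^{L+1}(\lambda_\ell K_{\ell-1}+\lambda'_\ell)\prod_{k=\ell}^{L}J'(\rho_k).
\]
Each summand is positive semidefinite, and $K_L$ is a special case of $\Theta_L$. We write $\|f\|_{\Theta_L}$ for the norm of the associated reproducing kernel Hilbert space.

\section{Weak Approximation}\label{sec:weak}

The zero function has hinge loss one. Weak approximation asks only for a noticeable improvement on it.

\begin{definition}[\cite{myss}]
A sequence of distributions indexed by $d$ is \emph{weakly approximable with one hidden layer} if, for some polynomial $p$, there are ReLU networks $N_d$ with one hidden layer of at most $p(d)$ neurons such that $\Loss(N_d)\le1-1/p(d)$.
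\end{definition}

For one hidden layer, the conjecture says that every sequence learned in polynomial time by gradient descent on a randomly initialized DNN has this property.

The definition places no bound on the weights. A network with huge weights can have an $L^2$ norm far larger than its $L^1$ norm, so a lower bound for the squared loss does not rule out weak approximation. We will bound correlations by the $L^1$ norm instead.

\section{Depth Separation}\label{sec:results}

Throughout, $0<\varepsilon<1/2$. Our training results use the settings
\begin{equation}\label{eq:settings}
\sigma^2=\frac1L,\quad n\ge\max(d,L^{80}),\quad \eta=\frac1{nL^4},\quad T=L^6 .
\end{equation}
The first makes the total variance contributed by the hidden biases equal to one, so that $V=v+1$. We have not optimized the exponents. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $x\sim\Normal(0,I_d)$, and $y=\sign\sin|x|^2$.
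\begin{enumerate}[(i)]
\item If $L\ge Cd^{12}\varepsilon^{-48}$, then gradient descent with the settings \eqref{eq:settings} satisfies $\E\min(1,\Loss(\widehat\Phi))\le\varepsilon$.
\item Every ReLU network $N$ with one hidden layer of $M\ge1$ neurons satisfies
\[
|\E[yN(x)]|\le Cd^2M^9\,5^{-d/4}\,\E|N(x)|.
\]
If $M\le e^{d/30}$, then $\Loss(N)\ge1-Ce^{-d/10}$ and $\E(N(x)-y)^2\ge1-Ce^{-d/5}$.
\end{enumerate}
\end{theorem}

By Markov's inequality, the trained network in (i) has loss at most $\sqrt\varepsilon$ with probability at least $1-\sqrt\varepsilon$. Part (i) is an instance of a guarantee that holds for all radial predictors and needs only a second moment of the input.

\begin{theorem}\label{thm:radial}
Let $\Lambda\ge1$ and $L\ge C\Lambda^{12}\varepsilon^{-36}$. For every distribution with $\E|x|^2\le d$ and every $\Lambda$-Lipschitz $g\colon[0,\infty)\to[-1,1]$, gradient descent with the settings \eqref{eq:settings} satisfies
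\[
\E\min(1,\Loss(\widehat\Phi))\le\Loss(g\circ v)+\varepsilon .
\]
\end{theorem}

In the kernel regime, polynomial depth cannot be avoided.

\begin{theorem}\label{thm:kernel}
Consider the distribution of Theorem~\ref{thm:main}.
\begin{enumerate}[(i)]
\item If $L\ge Cd^{12}\varepsilon^{-48}$, $\sigma^2=1/L$, and $\lambda_{L+1}=1$, then some $f$ with $\|f\|_{\Theta_L}\le\sqrt L$ has $\Loss(f)\le\varepsilon$.
\item For all $L\ge1$, all $\sigma\le1$, and all learning rates,
\[
\Loss(f)\ge1-CL^3e^{-cd/L^3}\|f\|_{\Theta_L}.
\]
\end{enumerate}
\end{theorem}

For large $d$, loss $1/2$ therefore requires norm $\exp(cd^{1/4})$ at every depth up to $d^{1/4}$, while polynomial norm suffices at depth $O(d^{12})$. The equivalence of deep and shallow kernels \cite{bietti} thus has no counterpart with polynomial norm bounds for Gaussian inputs.

\section{Proof of Main Result}\label{sec:proof}

We first find the kernel $K_L$ at large depth (Proposition~\ref{prop:limit}). Its leading nontrivial term has a cusp in the radial variable, which lets the last layer approximate any Lipschitz radial function (Lemma~\ref{lem:approx}). Gradient descent on all layers competes with this approximant, which gives Theorem~\ref{thm:radial}. For the lower bound, we restrict a shallow network to random lines and use its breakpoints there (Lemma~\ref{lem:lines}). Theorem~\ref{thm:kernel} is proved last.

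\begin{proposition}\label{prop:limit}
Let $\sigma^2=1/L$ and $u:=V^{-1/2}\in(0,1]$. Uniformly in $d$ and $x,x'\in\R^d$,
\[
uu'K_L(x,x')=1-c_0L^{-2/3}|u-u'|^{4/3}+O(1/L),
\]
where $c_0:=\frac12(3\pi/2)^{2/3}$.
\end{proposition}
\begin{proof}
We may assume that $L$ is large. Put $a_\ell:=1-\rho_\ell$ and $F(a):=1-J(1-a)$. By Appendix~\ref{app:F}, $F$ is nonnegative and nondecreasing on $[0,2]$, and
\begin{equation}\label{eq:F}
\kappa a^{3/2}\le a-F(a)\le\kappa a^{3/2}(1+a),\quad \kappa:=\tfrac{2\sqrt2}{3\pi}.
\end{equation}
Define $\alpha_\ell\in(0,\pi/2)$ by $\sin\alpha_\ell=\sigma/\sqrt{V_{\ell+1}}$, so that $\cos^2\alpha_\ell=V_\ell/V_{\ell+1}$. Then \eqref{eq:kernel} reads
\begin{equation}\label{eq:rho}
\rho_{\ell+1}=\sin\alpha_\ell\sin\alpha'_\ell+\cos\alpha_\ell\cos\alpha'_\ell\,J(\rho_\ell).
\end{equation}
Equivalently, $a_{\ell+1}=F_\ell(a_\ell)$ for the nondecreasing map
\[
F_\ell(a):=1-\cos(\alpha_\ell-\alpha'_\ell)+\cos\alpha_\ell\cos\alpha'_\ell\,F(a).
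\]

We use only the last $k:=\lceil\sqrt L\rceil$ steps. For $L-k\le\ell<L$, we have $\sin\alpha_\ell=u/\sqrt L+O(1/L)$ and $\cos\alpha_\ell=1-O(1/L)$. Hence
\[
1-\cos(\alpha_\ell-\alpha'_\ell)=p+O(L^{-3/2}),\quad p:=\frac{(u-u')^2}{2L}.
\]
Let $a_*:=(p/\kappa)^{2/3}=c_0L^{-2/3}|u-u'|^{4/3}$. By \eqref{eq:F}, for a suitable $\delta=CL^{-3/2}$,
\begin{align*}
F_\ell(a)&\le a+p+\delta-\kappa a^{3/2} &&(0\le a\le2),\\
F_\ell(a)&\ge a+p-\delta-\kappa a^{3/2} &&(0\le a\le a_*).
\end{align*}
The points $a_\pm:=(h(p\pm\delta)/\kappa)^{2/3}$ are within $O(1/L)$ of $a_*$.

Put $e_\ell:=h(a_\ell-a_+)$. If $e_\ell=0$, then $a_{\ell+1}\le F_\ell(a_+)\le a_+$. Otherwise $a_\ell^{3/2}-a_+^{3/2}\ge e_\ell^{3/2}$. Since $\kappa\sqrt2<1$, both cases give
\[
e_{\ell+1}\le e_\ell-\kappa e_\ell^{3/2}.
\]
While $e_\ell$ is positive, $e_\ell^{-1/2}$ therefore grows by at least $\kappa/2$ per step. Thus $e_L\le4/(\kappa k)^2=O(1/L)$, whatever the value of $a_{L-k}$. If $a_->0$, the lower bound on $F_\ell$ gives the same recursion for $h(a_--a_\ell)$. If $a_-=0$, that quantity vanishes.

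We conclude that $a_L=a_*+O(1/L)$. Finally, $uu'K_L=1-F(a_L)$, and $F(a_L)=a_L+O(1/L)$ by \eqref{eq:F}.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $\sigma^2=1/L$, and let $L$, $g$, and the distribution be as in Theorem~\ref{thm:radial}. Let $\phi$ be an integrable map from $\R^d$ to a Hilbert space such that
\[
\E|\langle\phi(x),\phi(x')\rangle-K_L(x,x')|\le1/L
\]
for independent inputs $x,x'$. Then for every $|\zeta|\le1/\varepsilon$ there is a vector $a$ with $|a|\le\sqrt L$ and
\[
\E\big|g(v)-\zeta\sqrt V-\langle a,\phi(x)\rangle\big|\le C\varepsilon .
\]
\end{lemma}
\begin{proof}
Write the $L^1$ norm as a supremum over measurable $\chi\colon\R^d\to[-1,1]$. The ball $|a|\le\sqrt L$ is weakly compact, and the resulting expression is affine in each of $a$ and $\chi$. By the minimax theorem, it suffices to show for each $\chi$ that
\begin{equation}\label{eq:dual}
\E[\chi\,(g(v)-\zeta\sqrt V)]\le C\varepsilon+\sqrt L\,S,\quad S:=|\E[\chi\phi]|.
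\end{equation}

Define a signed measure on $[0,1]$ by $\int f\,d\nu:=\E[\chi f(u)/u]$. Its total variation is at most $\E\sqrt V\le\sqrt3$. Let $m$ be its total mass. Proposition~\ref{prop:limit} gives
\begin{equation}\label{eq:S}
S^2\ge m^2-\frac{c_0}{L^{2/3}}\iint|u-u'|^{4/3}\,d\nu\,d\nu-\frac CL .
\end{equation}
In particular, $|m|\le S+CL^{-1/3}$.

Let $\nu_0$ be $\nu$ minus an atom of mass $m$ at zero, and put $I:=-\iint|u-u'|^{4/3}d\nu_0\,d\nu_0$. Replacing $\nu$ by $\nu_0$ changes the double integral by $O(|m|)$. Since $m^2-CL^{-2/3}|m|\ge-CL^{-4/3}$, inequality \eqref{eq:S} implies
\begin{equation}\label{eq:I}
I\le C(L^{2/3}S^2+L^{-1/3}).
\end{equation}
We have $|t|^{4/3}=c\int(1-\cos st)|s|^{-7/3}ds$, and $\nu_0$ has mass zero, so $I=c\int|\widehat\nu_0(s)|^2|s|^{-7/3}ds$. Fourier inversion and Cauchy--Schwarz then show that every smooth, compactly supported $f$ satisfies
\begin{equation}\label{eq:sobolev}
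\Big|\int f\,d\nu_0\Big|\le C\big(\|f\|_{L^2}+\|f''\|_{L^2}\big)\sqrt I .
\end{equation}

Let $G(u):=u\,g(u^{-2}-1)$ and $G(0):=0$. Then $\E[\chi g(v)]=\int G\,d\nu_0$ and $|G(u)|\le u$. Consider the continuous function that equals $G$ on $[\varepsilon,1]$, vanishes outside $(0,2)$, and is affine on the two remaining intervals. It is within $2\varepsilon$ of $G$ on $[0,1]$ and has Lipschitz constant at most $\Lambda_1:=3\Lambda/\varepsilon^2$. Mollifying it at scale $\varepsilon/\Lambda_1$ gives a function $f$ supported in $[-1,3]$ with $|f|\le1$, $|f''|\le C\Lambda^2\varepsilon^{-5}$, and $|f-G|\le3\varepsilon$ on $[0,1]$. By \eqref{eq:I} and \eqref{eq:sobolev}, the left side of \eqref{eq:dual} is at most
\[
C\varepsilon+\frac{C\Lambda^2}{\varepsilon^5}\big(L^{1/3}S+L^{-1/6}\big)+\frac{S+CL^{-1/3}}{\varepsilon}.
\]
The lower bound on $L$ now yields \eqref{eq:dual}.
\end{proof}

Passing to a finite network takes two estimates, proved in Appendices~\ref{app:width} and~\ref{app:linear}. The second adapts the perturbation analysis of \cite{allenzhu} to biases and unnormalized inputs. Its use in a regret bound follows \cite{caogu}.

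\begin{lemma}\label{lem:width}
Let $n\ge L$ and $\phi(x):=\sqrt{2/n}\,x^{(L)}$ at initialization. For all $x,x'$, we have $\E_{\theta_0}|\phi(x)|^2=V$ and
\[
\E_{\theta_0}|\phi(x)\cdot\phi(x')-K_L(x,x')|\le C\sqrt{L^3VV'/n}.
\]
\end{lemma}

\begin{lemma}\label{lem:linear}
Assume \eqref{eq:settings} and $L\ge C$. Let $\Ball$ be the closed ball of radius $L^5/\sqrt n$ about $\theta_0$. For each $x$, with probability at least $1-e^{-\sqrt n}$, all $\theta,\theta'\in\Ball$ satisfy
\begin{gather*}
|\nabla_\theta\Phi_\theta(x)|\le C\sqrt{L^3nV},\\
|\Phi_{\theta'}(x)-\Phi_\theta(x)-\nabla_\theta\Phi_\theta(x)\cdot(\theta'-\theta)|\le4\sqrt V/L .
\end{gather*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:radial}]
\emph{A good parameter near $\theta_0$.}
Write $\Phi_{\theta_0}(x)=w\cdot\phi(x)+b_{L+1}$, where $w\sim\Normal(0,I_n)$ is independent of $\phi$. Put $\zeta:=w\cdot\phi(0)$, so that $\E\zeta^2=1$. Lemma~\ref{lem:width} and Proposition~\ref{prop:limit} give
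\begin{align*}
\E_{\theta_0}\big(\Phi_{\theta_0}(x)-\zeta\sqrt V\big)^2
&=\E_{\theta_0}|\phi(x)-\sqrt V\phi(0)|^2+1/L\\
&\le CL^{-2/3}V .
\end{align*}
By Markov's inequality, with probability $1-O(\varepsilon)$ we have $|\zeta|\le1/\varepsilon$ and $\E_x|\Phi_{\theta_0}(x)-\zeta\sqrt V|\le\varepsilon$, and $\phi$ satisfies the hypothesis of Lemma~\ref{lem:approx}. Take $a$ from that lemma, and obtain $\theta_*$ from $\theta_0$ by adding $\sqrt{2/n}\,a^\top$ to $W_{L+1}$. Then
\[
|\theta_*-\theta_0|^2\le2L/n,\qquad \Loss(\Phi_{\theta_*})\le\Loss(g\circ v)+C\varepsilon .
\]

\emph{Approximate convexity.}
Call $x$ \emph{irregular} if the conclusion of Lemma~\ref{lem:linear} fails at $x$. Since $\E|\theta_0|^2\le4nL$, with probability $1-O(\varepsilon)$ we also have
\[
|\theta_0|\le n-1,\qquad \E_x[V\mathbf 1\{x\text{ irregular}\}]\le e^{-\sqrt n/2}.
\]
Fix $\theta_0$ with all the properties listed so far. For $\theta\in\Ball$, every weight matrix and bias vector has norm at most $n$. Hence $|\Phi_\theta(x)|$ and $|\nabla_\theta\Phi_\theta(x)|$ are at most $n^{3L}\sqrt V$ for every $x$. Because $n^{6L}e^{-\sqrt n/2}\le1/L$, irregular inputs contribute $O(1/L)$ to the next two estimates. Write $\E_t$ for expectation given the history up to $\theta_t$. When $\theta_t\in\Ball$, Lemma~\ref{lem:linear} and the convexity of the hinge give
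\begin{gather*}
\E_t|\nabla_t|^2\le CL^3n,\\
\Loss(\Phi_{\theta_t})\le\Loss(\Phi_{\theta_*})+\E_t[\nabla_t]\cdot(\theta_t-\theta_*)+C/L .
\end{gather*}

\emph{Descent.}
Let $\tau$ be the minimum of $T$ and the first time at which $\theta_t\notin\Ball$. Sum the identity
\[
2\eta\nabla_t\cdot(\theta_t-\theta_*)=|\theta_t-\theta_*|^2-|\theta_{t+1}-\theta_*|^2+\eta^2|\nabla_t|^2
\]
over $t<\tau$ and take expectations. This gives
\[
\frac1T\E\sum_{t<\tau}\Loss(\Phi_{\theta_t})\le\Loss(\Phi_{\theta_*})+\frac{L}{n\eta T}+C\eta L^3n+\frac CL .
\]
The last three terms are $O(1/L)$. The expected length of the trajectory up to time $\tau$ is at most $CT\eta\sqrt{L^3n}=CL^{7/2}/\sqrt n$, so $\Pr(\tau<T)\le CL^{-3/2}$.

On this event and on the excluded initializations, we bound $\min(1,\Loss)$ by one. The total excess over $\Loss(g\circ v)$ is $O(\varepsilon)$, and rescaling $\varepsilon$ finishes the proof.
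\end{proof}

We now turn to shallow networks. On a line, the second derivative of such a network is a sum of atoms at its breakpoints. The next lemma recovers a smooth statistic of the neurons from these atoms, with no dependence on how close the neurons are to each other.

\begin{lemma}\label{lem:lines}
Let $\xi:=(1,\bar x)$ with $\bar x\sim\Normal(0,I_{d-1})$, and let $z_1,\dots,z_M\in\R^d$ be distinct. Let $R$ be a measurable function such that
\[
R(t,\bar x)-\sum_{i=1}^Mc_i\,h(t-z_i\cdot\xi)
\]
is affine in $t$ for every $\bar x$. Let $U$ be the open ball of radius $r:=1/(20\sqrt d)$ about zero. If $Z\in C^2(\R^d)$ vanishes outside $U$ and $\|\nabla^2Z\|\le1$, then
\[
\Big|\sum_ic_iZ(z_i)\Big|\le CdM^6\,\E\int_{-1}^1|R(t,\bar x)|\,dt .
\]
\end{lemma}
\begin{proof}
For a unit vector $e$, the variable $e\cdot\xi$ is Gaussian with second moment one. Hence $\E(e\cdot\xi)^4\le3$ and $\Pr(|e\cdot\xi|\le s)\le Cs$. For a small constant $c$, the event $\mathcal G$ that
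\[
|\xi|\le10\sqrt d,\qquad |(z_i-z_j)\cdot\xi|\ge\frac{c|z_i-z_j|}{M^2}\quad\text{for all }i,j
\]
has probability at least $49/50$. By Cauchy--Schwarz, $A:=\E[\mathbf 1_{\mathcal G}\xi\xi^\top]\succeq I_d/2$.

Call $z_i$ \emph{inner} if it lies in $U$. Form the complete graph on the inner points and one additional root. Edges between inner points are straight segments, and the edge from $z_i$ to the root is a shortest segment from $z_i$ to $\partial U$. Take a minimum spanning tree. No edge on the tree path between two vertices is longer than the direct edge between them.

For inner $z_i$, let $\Gamma_i$ be the tree path from $\partial U$ to $z_i$, and define
\[
p(z):=\nabla Z(z)\cdot A^{-1}\xi,\qquad f_i:=\int_{\Gamma_i}p(z)\,\xi\cdot dz .
\]
Put $f_i:=0$ for the other points. The definition of $A$ gives
\begin{equation}\label{eq:unbiased}
\E[\mathbf 1_{\mathcal G}f_i]=Z(z_i)\quad\text{for all }i .
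\end{equation}

Fix $\xi$ in $\mathcal G$ and put $t_i:=z_i\cdot\xi$. The function $p$ is $20\sqrt d$-Lipschitz and vanishes outside $U$. With $\delta:=|z_i-z_j|$, we claim that
\begin{equation}\label{eq:jet}
|f_j-f_i-p(z_i)(t_j-t_i)|\le CdM^2\delta^2 .
\end{equation}
Suppose first that both points are inner and that their tree path avoids the root. This path has length at most $M\delta$, and the expression inside the absolute value is the integral of $(p(z)-p(z_i))\,\xi\cdot dz$ along it. This proves \eqref{eq:jet} in the first case.

In every other case, each inner point among $z_i,z_j$ is joined to the root by tree edges of length at most $\delta$. (If just one is inner, its direct edge to the root has length at most $\delta$.) Since $p$ vanishes on $\partial U$, we get $|p(z_i)|\le C\sqrt dM\delta$ and $|f_i|,|f_j|\le CdM^2\delta^2$, which again proves \eqref{eq:jet}.

Since $\delta\le CM^2|t_i-t_j|$, we obtain Whitney's compatibility conditions
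\begin{align*}
|f_j-f_i-p(z_i)(t_j-t_i)|&\le CdM^6|t_i-t_j|^2,\\
|p(z_j)-p(z_i)|&\le CdM^6|t_i-t_j| .
\end{align*}
Prescribe the value $f_i$ and the slope $p(z_i)$ at each $t_i$, and zero value and slope at $\pm1$. Inner points have $|t_i|\le1/2$, $|p(z_i)|\le1$, and $|f_i|\le M^2$, so the conditions also hold with the two added nodes. Piecewise cubic Hermite interpolation gives a $C^1$ function $f$ with these data, supported in $[-1,1]$, with $|f''|\le CdM^6$. Integrating by parts twice,
\[
\sum_ic_if_i=\int_{-1}^1R(t,\bar x)f''(t)\,dt .
\]
Bound the right side, average over $\mathcal G$, and apply \eqref{eq:unbiased}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $g(v)$ be $\varepsilon^{-1}\sin(dv/2)$ clipped to $[-1,1]$, which is $(d/\varepsilon)$-Lipschitz. The density of $|x|^2$ is unimodal and at most $1/2$, so
\[
\Loss(g\circ v)\le\Pr\big(\big|\sin|x|^2\big|\le\varepsilon\big)\le C\varepsilon .
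\]
Apply Theorem~\ref{thm:radial} and rescale $\varepsilon$.

(ii) \emph{One neuron.} The series
\begin{equation}\label{eq:square}
y=\frac4\pi\sum_{k\text{ odd}}\frac{\sin(k|x|^2)}k
\end{equation}
converges with bounded partial sums. Write $x=(x_1,\bar x)$. Since $|\E e^{ik|\bar x|^2}|=(1+4k^2)^{-(d-1)/4}$, the function $b\mapsto\E[y\mid x_1=b]$ is continuous and is $O(5^{-d/4})$ uniformly in $b$. In particular $\E y=O(5^{-d/4})$, so it suffices to prove the first inequality for $\bar y:=y-\E y$.

The function $\bar y$ is radial and orthogonal to all affine functions. Hence $Y(b):=\E[\bar y\,h(x_1-b)]$ is even. Moreover $Y''(b)=\gamma(b)\E[\bar y\mid x_1=b]$, where $\gamma$ is the standard Gaussian density. Integrating from $+\infty$ gives
\begin{equation}\label{eq:Y}
|Y^{(j)}(b)|\le C5^{-d/4}\gamma(b)(1+|b|)^{j-2},\quad j=0,1,2 .
\end{equation}
Up to an affine function, $N(x)=\sum_ic_ih(w_i\cdot x-b_i)$ with $|w_i|=1$ and at most $M$ distinct hyperplanes. Thus $\E[\bar yN]=\sum_ic_iY(b_i)$.

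\emph{Localization.} Put $q_i:=(w_i,b_i)$ and $B_i:=1+|b_i|$, and let $r$ be as in Lemma~\ref{lem:lines}. Let $\chi(q)\in[0,1]$ be a fixed smooth function of $|q|^2$ that equals one at zero and vanishes for $|q|\ge1$. Define the even functions
\[
\chi_k(q):=\sum_\pm\chi\Big(\frac{5B_k(q\pm q_k)}r\Big),\quad
\pi_k:=\chi_k\prod_{j<k}(1-\chi_j).
\]
Then $\sum_k\pi_k(q_i)=1$ for every $i$. If the supports of $\chi_j$ and $\chi_k$ meet, then $B_j\le2B_k$. So for $j\le2$, the $j$-th derivative of $\pi_k$ has norm at most $C(MB_k/r)^j$. It suffices to show, for each $k$, that
\begin{equation}\label{eq:local}
\Big|\sum_ic_i\pi_k(q_i)Y(b_i)\Big|\le Cd^2M^85^{-d/4}\,\E|N| .
\end{equation}

\emph{Restriction to lines.} Rotate so that $w_k$ is the first basis vector. Write $B:=B_k$ and $t:=B(x_1-b_k)$. For $z=(\alpha,\beta)\in\R\times\R^{d-1}$, put $\omega(z):=\sqrt{1+|\beta|^2/B^2}$ and
\[
q(z)=(w(z),b(z)):=\frac{\big((1,-\beta/B),\;b_k+\alpha/B\big)}{\omega(z)} .
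\]
Then $t-z\cdot\xi=B\omega(z)\,(w(z)\cdot x-b(z))$. Define
\[
Z(z):=\pi_k(q(z))\,B\omega(z)\,Y(b(z)).
\]
A neuron with $w_i\perp w_k$ does not depend on $t$ and has $\pi_k(q_i)=0$. Every other neuron has $q_i=\pm q(z_i)$ for a unique $z_i$, and these points are distinct. Up to an affine function, such a neuron equals $\tilde c_ih(t-z_i\cdot\xi)$ with $\tilde c_i:=c_i/(B\omega(z_i))$. The sum in \eqref{eq:local} is therefore $\sum_i\tilde c_iZ(z_i)$.

If $Z(z)\ne0$, then $|q(z)-q_k|\le r/(5B)$, because the first coordinate of $w(z)$ is positive. This implies
\[
1-1/\omega=|w(z)-w_k|^2/2\le r^2/(50B^2),
\]
and then $|\beta|\le2r/5$ and $|\alpha|\le r/2$. So $Z$ vanishes outside $U$.

On $U$, the map $q(z)-q_k$ and its first two derivatives are $O(1/B)$. In particular $\gamma(b(z))\le C\gamma(b_k)$. By \eqref{eq:Y}, the function $B\omega(z)Y(b(z))$ and its first two derivatives are $O(5^{-d/4}\gamma(b_k)/B)$. Hence
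\[
\|\nabla^2Z\|\le CdM^2\,5^{-d/4}\gamma(b_k)/B .
\]
The density of $t$ is at least $c\gamma(b_k)/B$ on $[-1,1]$. Lemma~\ref{lem:lines}, applied to $N$ in the coordinates $(t,\bar x)$ and to a multiple of $Z$, now gives \eqref{eq:local}.

\emph{The two losses.} We have shown that $|\E[yN]|\le\delta\,\E|N|$ with $\delta:=Cd^2M^95^{-d/4}$. For $M\le e^{d/30}$ we have $\delta\le Ce^{-d/10}$, and we may assume $\delta\le1/2$. If $\E|N|\le4$, then $\Loss(N)\ge1-\E[yN]\ge1-4\delta$. Otherwise
\[
\Loss(N)\ge\E\,h(-yN)=\tfrac12\big(\E|N|-\E[yN]\big)\ge1 .
\]
Finally, $\E(N-y)^2\ge1-2\delta\sqrt{\E N^2}+\E N^2\ge1-\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
(i) Apply Lemma~\ref{lem:approx} with $\phi(x):=K_L(x,\cdot)$, $\zeta:=0$, and the function $g$ from the previous proof, and rescale $\varepsilon$. Since $\Theta_L-K_L$ is positive semidefinite, passing from $K_L$ to $\Theta_L$ does not increase the norm.

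(ii) For independent $(x,y)$ and $(x',y')$, Cauchy--Schwarz gives $(\E[yf])^2\le\|f\|_{\Theta_L}^2\E[yy'\Theta_L(x,x')]$. Since $\Loss(f)\ge1-\E[yf]$, it suffices to prove
\begin{equation}\label{eq:align}
\E[yy'\Theta_L(x,x')]\le CL^5e^{-cd/L^3}.
\end{equation}
The kernel is a function of $v$, $v'$, and the cosine $t$ of the angle between $x$ and $x'$. These three variables are independent, and
\begin{equation}\label{eq:size}
|\Theta_L|\le CL^2\sqrt{(1+|v|)(1+v')}.
\end{equation}
We may therefore assume $d\ge4$. The event that $|t|>1/2$ or $v'<1$ has probability at most $Ce^{-cd}$, so it contributes at most $CL^2e^{-cd}$. Fix $t,v'$ outside this event.

For every $v>0$, Cauchy--Schwarz gives
\[
\rho_1^2\le\frac{t^2v'+\sigma^2}{v'+\sigma^2}\le\frac58 .
\]
Equations \eqref{eq:F} and \eqref{eq:rho} hold for every $\sigma$. They give $a_{\ell+1}\ge\frac\ell{\ell+1}F(a_\ell)$ and $F(a)\ge a(1-\sqrt a)$. By induction and the monotonicity of $F$, we have $a_\ell\ge1/(9\ell^2)$. As $\rho_\ell\ge0$ for $\ell\ge2$, it follows that $|\rho_\ell|\le1-1/(9L^2)$ for all $\ell\le L$.

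Now replace $v$ by $ve^{is}$ with $|s|\le2\psi$, where $\psi:=c/L^3$. This changes $\rho_1$ and the two coefficients in \eqref{eq:rho} by $O(\psi)$. Since $J(0)=1/\pi$ and $J'(\rho)=\frac12+\frac1\pi\arcsin\rho$, the Taylor coefficients of $J$ are nonnegative. Thus $J$ is holomorphic in the unit disc, with $|J|,|J'|\le1$. Inductively, $\rho_\ell$ changes by $O(\ell\psi)$ and stays in the disc if $c$ is small. So $\Theta_L$ extends holomorphically in $v$ to this sector, and \eqref{eq:size} still holds there.

The density of $|x|^2$ at $z$ is proportional to $z^{d/2-1}e^{-z/2}$. Rotating the ray of integration by $\psi$ gives, for $k\ge1$,
\[
\big|\E_v[e^{ik|x|^2}\Theta_L]\big|\le\frac{CL^2\sqrt{1+v'}}{(\cos\psi+2k\sin\psi)^{d/2}} .
\]
We have $\cos\psi+2k\sin\psi\ge1+k\psi$ and $\sum_k(1+k\psi)^{-d/2}\le C\psi^{-1}e^{-c\psi d}$. Summing over \eqref{eq:square} and averaging over $t,v'$ proves \eqref{eq:align}.
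\end{proof}

\section{Conclusion}

This work shows that gradient descent on an ordinary ReLU DNN learns, in polynomial time, a target with Gaussian inputs that is not weakly approximable with one hidden layer. The cause is a balance between the angle created by the biases and the angle removed by the ReLU. It operates already in the kernel regime, where polynomial depth is also necessary.

The result has limits. Two hidden layers approximate our target well, so it says nothing about the conjecture when ``shallow'' allows two hidden layers. The lower bound covers the hinge and squared losses, and we have not proved it for the classification error of $\sign N$. The exponents in \eqref{eq:settings} are far from practical, and the depth that the kernel needs is located only between $d^{1/3-o(1)}$ and $O(d^{12})$.

\appendices

\section{Derivations of the Auxiliary Estimates}

This appendix proves the three estimates deferred from \S\ref{sec:proof}.

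\subsection{Expansion of $F$}\label{app:F}

We have $F(0)=0$ and $F'(a)=1-\vartheta/\pi\ge0$, where $\vartheta=2\arcsin\sqrt{a/2}$. Since $z\le\arcsin z\le z+z^3$ on $[0,1]$,
\[
\sqrt{2a}\le\vartheta\le\sqrt{2a}\,(1+a).
\]
Integrating in $a$ gives \eqref{eq:F}.

\subsection{Proof of Lemma~\ref{lem:width}}\label{app:width}

Put $\widehat K_0:=K_0$, $\widehat K_\ell:=\frac2n\,x^{(\ell)}\cdot x'^{(\ell)}$, and $\widehat V_\ell:=\widehat K_{\ell-1}(x,x)+\sigma^2$. Given the earlier layers, the pairs of pre-activations in layer $\ell$ are independent centered Gaussians with variances $\widehat V_\ell,\widehat V'_\ell$ and covariance $\widehat K_{\ell-1}+\sigma^2$. In particular,
\begin{equation}\label{eq:Q}
\widehat V_{\ell+1}=\sigma^2+\widehat V_\ell Q_\ell,
\end{equation}
where $Q_\ell$ is independent of the earlier layers and is an average of $n$ independent copies of $2h(X)^2$, with $X\sim\Normal(0,1)$. It has mean one and variance $5/n$. Hence $\E\widehat V_\ell=V_\ell$, $\E|\phi(x)|^2=V$, and
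\[
\Var\widehat V_{\ell+1}=(1+5/n)\Var\widehat V_\ell+5V_\ell^2/n .
\]
For $n\ge L$, this gives $\Var\widehat V_\ell\le CLV_\ell^2/n$. Put $\widehat S_\ell:=(\widehat V_\ell\widehat V'_\ell)^{1/2}$ and $S_\ell:=(V_\ell V'_\ell)^{1/2}$. From $|\sqrt z-1|\le|z-1|$ and Cauchy--Schwarz, we get $\E|\widehat S_\ell-S_\ell|\le CS_\ell\sqrt{L/n}$.

On the convex cone $|k|\le S$, the function $H(S,k):=SJ(k/S)$ has partial derivatives $\sin\vartheta/\pi$ and $1-\vartheta/\pi$, where $\cos\vartheta=k/S$. Both lie in $[0,1]$. Conditionally, $\widehat K_\ell$ has mean $H(\widehat S_\ell,\widehat K_{\ell-1}+\sigma^2)$ and variance at most $6\widehat S_\ell^2/n$. Therefore
\[
\E|\widehat K_\ell-K_\ell|\le\E|\widehat K_{\ell-1}-K_{\ell-1}|+C\sqrt{LVV'/n}.
\]
Summing over $\ell\le L$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

Fix $x$. At $\theta_0$, let $D_\ell$ be the diagonal matrix with entries $\mathbf 1\{s^{(\ell)}_j>0\}$. For $1\le k<\ell\le L+1$, put
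\[
P_{\ell,k}:=W_\ell D_{\ell-1}W_{\ell-1}\cdots D_{k+1}W_{k+1}.
\]
Let $m:=\lceil n^{3/4}\rceil$, $\mu:=n^{-1/9}$, and $t:=\frac m{8n}\sqrt{V/L}$.

\emph{Initialization.} We claim that, with probability at least $1-e^{-\sqrt n}$, the following hold in all layers.
\begin{enumerate}[(a)]
\item $|x^{(\ell)}|\le2\sqrt{nV}$.
\item At most $m/2$ entries of $s^{(\ell)}$ lie in $[-t,t]$.
\item $\|P_{\ell,k}\|\le CL$.
\item Every submatrix of $P_{\ell,k}$ with at most $m$ rows and $m$ columns has norm at most $\mu$.
\end{enumerate}

By Bernstein's inequality, $|Q_\ell-1|\le1/L$ for all $\ell$ except with probability $2Le^{-cn/L^2}$. Then \eqref{eq:Q} gives $V/(4L)\le\widehat V_\ell\le3V$, and (a) follows. For $\ell=0$, (a) follows from $n\ge d$.

Given earlier layers with $\widehat V_\ell\ge V/(4L)$, the entries of $s^{(\ell)}$ lie in $[-t,t]$ independently, each with probability at most $m/(4n)$. A Chernoff bound gives (b) except with probability $Le^{-cm}$.

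Next let $j\ge2$, and let $z$ be a vector determined by the layers before $j$. Conditionally, the pairs $(s^{(j)}_i,(W_jz)_i)$ are independent centered Gaussians. By symmetry, $\E|D_jW_jz|^2=|z|^2$. Bernstein's inequality gives $|D_jW_jz|^2\le(1+1/L)|z|^2$ except with probability $e^{-cn/L^2}$. So each fixed unit vector $z$ satisfies
\begin{equation}\label{eq:fixed}
|D_{\ell-1}W_{\ell-1}\cdots D_{k+1}W_{k+1}z|\le2
\end{equation}
except with probability $Le^{-cn/L^2}$.

Split the coordinates into $O(L^2)$ blocks, each of size at most a small multiple of $n/L^2$. A union bound over $\frac12$-nets shows that the product in \eqref{eq:fixed} has norm at most $4$ on each block, and hence norm $O(L)$. Also $\|W_\ell\|\le C$ except with probability $e^{-cn}$. This proves (c).

Given \eqref{eq:fixed}, for a fixed unit vector $z'$ the variable $z'\cdot P_{\ell,k}z$ is conditionally centered Gaussian with variance at most $8/n$. Taking $\frac14$-nets over all pairs of supports of size at most $m$ requires at most $(9n)^{2m}$ pairs $(z,z')$. So (d) fails with probability at most
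\[
CL^3(9n)^{2m}\big(e^{-cn/L^2}+e^{-cn\mu^2}\big).
\]
Both $n/L^2$ and $n\mu^2=n^{7/9}$ dominate $m\log n$, and the claim follows.

\emph{Forward pass.} Assume (a)--(d). Mark quantities at $\theta\in\Ball$ by tildes, and write $\Delta$ for the change from $\theta_0$. Let $\mathcal S_\ell$ be the set of neurons at which $\tilde D_\ell$ and $D_\ell$ differ. Put
\[
e_\ell:=(\Delta D_\ell)\tilde s^{(\ell)},\qquad f_\ell:=(\Delta W_\ell)\tilde x^{(\ell-1)}+\Delta b_\ell .
\]
Then $\Delta x^{(\ell)}=D_\ell\Delta s^{(\ell)}+e_\ell$, and so
\begin{equation}\label{eq:forward}
\Delta s^{(\ell)}=f_\ell+\sum_{k<\ell}P_{\ell,k}(D_kf_k+e_k).
\end{equation}
The vector $e_\ell$ is supported on $\mathcal S_\ell$. For $j\in\mathcal S_\ell$, both $|s_j^{(\ell)}|$ and $|\tilde s_j^{(\ell)}|$ are at most $|\Delta s_j^{(\ell)}|$.

Let $A:=C_1L^7\sqrt V$ for a large constant $C_1$. We show by induction that
\[
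|\mathcal S_\ell|\le m,\qquad |e_\ell|\le A,\qquad |\Delta s^{(\ell)}|\le CL^2A .
\]
Suppose that these hold below layer $\ell$. For $k\le\ell$, (a) gives $|\tilde x^{(k-1)}|\le3\sqrt{nV}$, so $|f_k|\le4L^5\sqrt V$. By (c), the terms of \eqref{eq:forward} that contain an $f_k$ have total norm at most $A/2$, and the third bound follows. By (b),
\[
|\mathcal S_\ell|\le\frac m2+\frac{|\Delta s^{(\ell)}|^2}{t^2}\le\frac m2+CL^{19}\sqrt n\le m .
\]
Restricting \eqref{eq:forward} to $\mathcal S_\ell$ and using (d) gives $|e_\ell|\le A/2+L\mu A\le A$.

\emph{Backward pass.} Consider the row vectors $\beta_k:=P_{L+1,k}$. Put $e'_k:=\tilde\beta_k\Delta D_k$, $f'_L:=\Delta W_{L+1}$, and $f'_k:=\tilde\beta_{k+1}\tilde D_{k+1}\Delta W_{k+1}$ for $k<L$. Then
\begin{equation}\label{eq:backward}
\Delta\beta_k=f'_k+\sum_{\ell=k+1}^L(f'_\ell D_\ell+e'_\ell)P_{\ell,k}.
\end{equation}
We show by downward induction that $|e'_k|\le3\mu$ and $|\Delta\beta_k|\le CL^2\mu$. If these hold above layer $k$, then $|f'_\ell|\le CL^6/\sqrt n$ for $\ell\ge k$. The terms of \eqref{eq:backward} that contain an $f'_\ell$ thus have total norm at most $CL^8/\sqrt n\le\mu$, and (c) gives the bound on $\Delta\beta_k$. Restricting $\beta_k$ and \eqref{eq:backward} to $\mathcal S_k$ and using (d) gives
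\[
|e'_k|\le\mu+\mu+3L\mu^2\le3\mu .
\]

\emph{The gradient.} For $\ell\le L$, the gradient of $\Phi$ in $(W_\ell,b_\ell)$ is the outer product of $\beta_\ell D_\ell$ and $(x^{(\ell-1)},1)$. In the output layer it is $(x^{(L)},1)$. By (a) and (c), the full gradient at $\theta_0$ has norm at most $C\sqrt{L^3nV}$. Since $\Delta(\beta_\ell D_\ell)=(\Delta\beta_\ell)D_\ell+e'_\ell$, its change from $\theta_0$ to any point of $\Ball$ has norm at most
\[
C\sqrt L\,\big(L^2\mu\sqrt{nV}+L^{10}\sqrt V\big)\le L^{-6}\sqrt{nV}.
\]
This proves the first assertion of the lemma.

Along the segment from $\theta$ to $\theta'$, every pre-activation is piecewise polynomial. On each piece it either vanishes identically or has finitely many zeros, so backpropagation gives the derivative of $\Phi$ along the segment almost everywhere. The segment has length at most $2L^5/\sqrt n$, and the gradient varies on it by at most $2L^{-6}\sqrt{nV}$. Integration gives the second assertion. \qed

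\end{document}
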